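# The Price of Unpredictable Channels in Wireless Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $m$ scalar control loops that share a transmission budget over a channel whose distribution changes arbitrarily in time. Allocators observe the channel, but not acknowledgments or plant states. Learning methods for this problem track the allocation that would be optimal if the current distribution were frozen. We compare instead with a clairvoyant that picks an allocation rule for each slot knowing all future distributions. The cost is the largest true state variance over loops and time. If the clairvoyant achieves cost $J$, a greedy online policy tuned to $J$ achieves $m^{O(J)}$. For large $J$, every online policy can be forced to pay $m^{\Omega(J)}$, already for deadbeat loops without fading. The bounds also match when the clairvoyant has a small stability margin $\varepsilon$, and become $J^{\Theta(\varepsilon^{-1}\log m)}$ for $J\ge\varepsilon^{-2}$. We then find the drift rate at which tracking breaks down. Suppose the current distribution is known and the normalized Lagrange multipliers of the frozen min–max problem grow by a factor of at most $1+\delta$ per slot. If $\delta J<e$, re-solving that problem costs at most $J/(1-\delta J/e)$. If $\delta J$ is any constant above $e$, and $m$ and $J$ are large enough, that policy can be unstable and every online policy can be forced to pay $e^{\Omega(J)}$.

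## I. Introduction

Wireless links increasingly close control loops in factories and robot teams, where motion keeps changing the channel statistics. A resource allocator then faces two difficulties. It must learn the present channel, and it must act without knowing the future one. Samples can resolve the first difficulty but not the second. In this paper we determine how much control performance the second one costs.

When a channel model is available, critical packet loss rates are known [2], as are methods for allocating power and channel access [3], [4]. Exact stability conditions exist for scheduling several estimators over Markov channels [5]. For an unknown stationary channel, stability can be certified from samples [6].

Eisen, Gatsis, Pappas and Ribeiro [1] take the step to non-stationary channels. They use Newton updates to track the optimal power allocation for the current distribution. As they point out [1, Remark 1], their objective is a surrogate that treats this distribution as permanent. This leaves open how an online allocator compares with the best allocation for the channel sequence that actually occurs. The surrogate can even be infinite at almost all times on a sequence over which the plants can be stabilized.

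The closest earlier work concerns queues. Andrews and Zhang [7], [8] study scheduling under adversarial rates. They give stable online algorithms under restrictions on the rates, and an instability result without those restrictions. Max-weight stability and lookahead guarantees for arbitrary channels appear in [9], [10]. The logarithm of a state variance behaves like a backlog, but the control cost is an exponential moment of that backlog, and no slack is given in advance. Competitive ratios that do not grow with the optimal cost are known for age of information [11] and for classes of linear systems with adversarial disturbances [12]. We show that no such ratio exists in wireless control.

We formulate the clairvoyant benchmark in Section II and give a greedy policy in Section III. Suppose the clairvoyant keeps the variances of $m$ scalar plants below $J$ with stability margin $\varepsilon\ge0$. For small $\varepsilon+1/J$, the best worst-case guarantee of an online policy that observes only the channel is
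$$m^{\Theta(\Lambda)},\qquad \Lambda:=\frac{\log(2+\varepsilon J)}{\varepsilon+1/J}. \tag{1}$$
The upper bound (Section IV-A) holds for any link model and any fading that is independent across slots. It covers shared channels, which [1] leaves for future work. The lower bound (Section IV-B) uses the exponential link of [1], deadbeat loops and no fading. It applies even if the current distribution is known exactly. Section IV-C shows that frozen re-optimization has a sharp speed limit at $\delta J=e$. Section IV-D treats history-dependent clairvoyants under a boundedness assumption, and Section V discusses implementation.

Several of our tools have precedents. Exponential potentials are standard in online load balancing [13] and in scheduling [14]. The margin is a form of resource augmentation [15]. Martingales of probability vectors with large variation come from repeated games [16], and a $\log m$ backlog is familiar from the cup game [17]. To our knowledge, the law (1) and the speed limit are new.

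## II. Wireless Control Problem

We consider $m\ge2$ switched scalar plants, as in [1, Example 1]:
$$x^i_{t+1}=\begin{cases}A^i_cx^i_t+w^i_t&\text{if packet } i \text{ is delivered},\\ A^i_ox^i_t+w^i_t&\text{otherwise.}\end{cases}$$
Initial states and disturbances have zero mean and unit variance, and are independent of each other and of the network. We assume $(A_c^i)^2\le (A_o^i)^2\le a$, where $a=e^b>1$. Unless stated otherwise, constants in $O,\Omega,\Theta$ depend only on $a$. Products, logarithms and inequalities of vectors are coordinatewise.

The channel states $h_t\sim\mathcal H_t$ are independent across slots, and the sequence $(\mathcal H_t)$ is arbitrary. Given $h_t$ and an allocation $p_t$, packet $i$ is delivered with known probability $q^i(h_t,p_t)$, independently of the past. Define the *multiplier*
$$\alpha^i(h,p):=q^i(h,p)(A^i_c)^2+\big(1-q^i(h,p)\big)(A^i_o)^2\in[0,a].$$
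As in [1], allocations do not depend on acknowledgments or plant states. The *cost* of a policy is $\sup_t\max_i\mathbb E(x^i_t)^2$.

### A. Online allocation

We treat two settings together. In each, the allocator picks a vector $\alpha_t$ from a *menu* $\mathcal A_t\subset[0,a]^m$ revealed at slot $t$.

- In the **distribution setting**, the allocator is told $\mathcal H_t$. It picks a rule $p_t(\cdot)$ with values in $[0,p_0]^m$ and $\mathbb E\sum_ip^i_t(h_t)\le p_{\max}$. The menu consists of the vectors $\mathbb E\,\alpha(h_t,p_t(h_t))$. This is the constraint set of [1] with perfect learning.
- In the **pilot setting**, the allocator sees only $h_t$. It picks $p_t$ from a fixed set $\mathcal P$, such as a sum-power constraint or the schedules of a shared medium. The menu is $\{\alpha(h_t,p):p\in\mathcal P\}$.

We assume that menus are compact and that minimizers over them can be selected measurably. The allocator can compute
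$$P_0=\mathbf 1,\qquad P_{t+1}=\alpha_tP_t+\mathbf 1. \tag{2}$$
In the distribution setting, with rules determined by the distributions seen so far, $P^i_t=\mathbb E(x_t^i)^2$. For any policy, using $\alpha_t=\alpha(h_t,p_t)$ in (2) gives the second moment conditioned on the channel states and allocations. In both cases the cost is $\sup_t\max_i\mathbb EP^i_t$.

**Example 1.** Let $A^i_c=0$, $(A_o^i)^2=a$, $q^i=1-e^{-h^ip^i}$ and $p_0=p_{\max}=1$, and let each $\mathcal H_t$ be a point mass. With $\mathcal P=\{p\ge0:\sum_ip^i\le1\}$ the two settings coincide. Any positive gain vector can be written as $h^i=(b-\kappa)/\theta^i$, where $\theta$ is a positive probability vector and $\kappa<b$. Since $\log\alpha^i=b-h^ip^i$,
$$\langle\theta,\log\alpha\rangle=b-(b-\kappa)\textstyle\sum_ip^i. \tag{3}$$
The menu is therefore $\{\alpha\in(0,a]^m:\langle\theta,\log\alpha\rangle\ge\kappa\}$. We call $\theta$ the *prices* and $\kappa$ the *load*.

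### B. Clairvoyant benchmark

The clairvoyant uses rules of the same form as in [1], but chooses them knowing the whole sequence $(\mathcal H_t)$.

**Definition 1.** Let $J\ge1$ and $0\le\varepsilon\le1$. A channel sequence is *$(J,\varepsilon)$-feasible* if there are admissible rules $p^*_t(\cdot)$, with mean multipliers $\bar\alpha_t=\mathbb E\,\alpha(h_t,p_t^*(h_t))$, such that
$$Q_0=\mathbf 1,\qquad Q_{t+1}=e^{\varepsilon}\bar\alpha_tQ_t+\mathbf 1 \tag{4}$$
satisfies $Q^i_t\le J$ for all $i$ and $t$.

For $\varepsilon=0$ this says that the clairvoyant has cost at most $J$. For $\varepsilon>0$ it would keep that cost if all multipliers were inflated by $e^\varepsilon$. Individual distributions need not admit a stabilizing rule, so temporary blockages are allowed.

## III. Allocation over a Non-Stationary Channel

### A. Frozen policy

If a multiplier $\alpha^i<1$ were applied forever, the variance of plant $i$ would tend to $1/(1-\alpha^i)$. The min–max counterpart of the per-epoch problem in [1] is thus
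$$\lambda_t:=\min_{\alpha\in\mathcal A_t}\max_i\alpha^i. \tag{5}$$
The *frozen policy* applies a minimizer of (5) in the distribution setting. A probability vector $\theta_t$ is a *price vector* for slot $t$ if
$$\textstyle\prod_i(\alpha^i)^{\theta^i_t}\ge\lambda_t\quad\text{for all }\alpha\in\mathcal A_t. \tag{6}$$
Prices are the normalized Lagrange multipliers of (5) in logarithmic form. They exist for the link $q^i=1-e^{-h^ip^i}$ under any fading, provided $A_o^i\ne0$. Indeed, $\log\mathbb E\,\alpha^i$ is then convex in the rule by Hölder's inequality, and a separating hyperplane gives (6). In Example 1 we have $\lambda=e^\kappa$, and $\theta$ is a price vector.

### B. Greedy policy

Our policy instead uses the accumulated variances (2). Define
$$\rho(z):=\frac{z_+^2}{1+z_+^2},\qquad \psi(z):=\exp(z_+-\arctan z_+),\qquad \phi(y):=\psi(\eta y),$$
so that $\psi'=\rho\psi$. The parameter is
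$$\eta:=\frac{\varepsilon_0}{33B\,(\log(2+\varepsilon J)+2B)},\qquad \varepsilon_0:=\varepsilon+\frac1J,\qquad B:=b+2. \tag{7}$$
Note that $\eta\le\varepsilon_0/300\le1/150$.

> **Algorithm 1: Greedy allocation**
> 1. Set $P_0=\mathbf 1$ and choose $\eta$ by (7).
> 2. At each slot $t$, observe $\mathcal A_t$ and apply
> $$\alpha_t\in\operatorname*{argmin}_{\alpha\in\mathcal A_t}\ \sum_i\phi\big(2+\log(\alpha^iP^i_t+1)\big).$$
> 3. Update $P_{t+1}$ by (2).

For large variances the objective resembles $\sum_i(P^i)^\eta$. It is flattened for small variances, so that quiet plants do not draw resources from the others.

## IV. Performance Analysis

### A. Cost of the greedy policy

The function $\psi$ is convex and nondecreasing. It satisfies $\psi(z)\ge e^{z-\pi/2}$, and $\psi(z+d)\le e^d\psi(z)$ for $d\ge0$. We need three further properties.

**Lemma 1.** *Let $0<\eta\le1/100$.*

1. *The function $F(P):=\phi(2+\log P)^{1/\eta}$ is concave on $[1,\infty)$.*
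2. *For every real $u$, $\ \phi(\log(e^u+e^2))\le\phi(u)+70\eta^3$.*
3. *For real $z$, $d\in[0,1]$ and $r=\sqrt{\rho(z)}$, $\ \psi'(z+d)-\psi'(z)\le(8dr+3d^2)\psi(z)$.*

*Proof.* See Appendix.

The analysis adds to the greedy objective a correction that depends on the clairvoyant's trajectory (4). With $y^i_t:=2+\log P^i_t$ and $\beta^i_t:=\log(J/Q^i_t)\ge0$, let
$$\Phi_t:=\sum_i\Big[\phi(y^i_t)+\big(\phi(y^i_t)-\phi(y^i_t-\beta^i_t)\big)\Big].$$

**Lemma 2.** *On a $(J,\varepsilon)$-feasible sequence, Algorithm 1 satisfies*
$$\Big(\mathbb E\big[\Phi_{t+1}^{1/\eta}\mid h_0,\dots,h_{t-1}\big]\Big)^{\eta}\le\Big(1-\frac{\eta\varepsilon_0}{48}\Big)\Phi_t+2\eta\varepsilon_0m.$$

*Proof.* See Appendix.

**Theorem 1.** *In either setting, on every $(J,\varepsilon)$-feasible sequence, Algorithm 1 satisfies*
$$\sup_t\mathbb E\max_iP^i_t\le(500m)^{1/\eta}=m^{O(\Lambda)}.$$

*Proof.* Let $\|\cdot\|$ denote the $L^{1/\eta}$ norm. Lemma 2 and Minkowski's inequality give $\|\Phi_{t+1}\|\le(1-\eta\varepsilon_0/48)\|\Phi_t\|+2\eta\varepsilon_0m$. Since $\Phi_0\le2m\phi(2)\le96m$, induction gives $\|\Phi_t\|\le96m$. Finally, $\max_i(P^i_t)^\eta\le e^{\pi/2}\Phi_t$ and $96e^{\pi/2}<500$. ∎

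Thus one policy stabilizes all sequences on which the clairvoyant has cost at most $J$, however fast they vary. In the pilot setting it uses no information about the distributions.

### B. Cost of an arbitrary online policy

In the lower bounds, an *online policy* may use all present and past distributions and channel states, the problem parameters, and private randomization. It need only meet the budget in expectation in each slot.

The construction lets prices follow a martingale. The clairvoyant postpones service to plants that are about to become cheap, and the saving lets it carry a positive load. An online policy saves nothing on average, so the load accumulates.

**Lemma 3.** *In Example 1, fix integers $\tau,N\ge1$ and $0<Z<\log J$, and put $\sigma:=\varepsilon-\log(1-e^Z/J)$. Let $\omega=(\omega_0,\omega_1,\dots)$ be a sequence of finitely valued random variables. Suppose that:*

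*(a) The positive probability vector $\theta_n$ and the number $g_n$ are functions of $\omega_0,\dots,\omega_{n-1}$, and $\mathbb E[\theta_{n+1}\mid\omega_0,\dots,\omega_{n-1}]=\theta_n$.*

*(b) The vectors $z_n$ are functions of all of $\omega$, have coordinates in a fixed interval of length $Z$, and satisfy*
$$z_{n+1}-z_n\le b\tau\mathbf 1,\qquad\langle\theta_n,z_{n+1}-z_n\rangle\ge g_n.$$

*For $n<N$, give the slots $n\tau\le t<(n+1)\tau$ prices $\theta_n$ and load $\kappa_n:=g_n/\tau-\sigma$. Give all later slots prices $\theta_{N-1}$ and load $-\sigma$. Then every realization is $(J,\varepsilon)$-feasible, and this also holds for $N=\infty$. For finite $N$, every online policy satisfies, on some realization,*
$$\log(\text{cost})\ge\sum_{n<N}\mathbb Eg_n-N\tau\sigma. \tag{8}$$

*Proof.* See Appendix.

**Theorem 2.** *For every $a>1$ there is $c>0$ with the following property. If $m\ge2$ and $\varepsilon+1/J\le c$, then every online policy has cost at least $m^{c\Lambda}$ on some $(J,\varepsilon)$-feasible sequence in Example 1.*

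*Proof.* See Appendix.

Theorems 1 and 2 establish (1). The optimal guarantee is $m^{\Theta(J)}$ without a margin, and $J^{\Theta(\varepsilon^{-1}\log m)}$ for small $\varepsilon$ and $J\ge\varepsilon^{-2}$. Better estimation cannot reduce it, since the policies in Theorem 2 know the current distribution exactly.

### C. Speed limit for the frozen policy

We next ask how slowly the channel must vary for this loss to disappear. A sequence has *drift at most $\delta$* if it admits price vectors with $\theta_{t+1}\le(1+\delta)\theta_t$ for all $t$. In Example 1, $\theta^i$ is proportional to $1/h^i$, so it suffices that no gain changes by more than a factor $\sqrt{1+\delta}$ per slot.

**Theorem 3.**

1. *In the distribution setting, if $\delta J<e$, the frozen policy has cost at most*
$$\frac{J}{1-\delta J/e}$$
*on every $(J,0)$-feasible sequence with drift at most $\delta$.*
2. *Fix $a>1$ and $c>e$. For each sufficiently large $m$ there is $c'=c'(a,c,m)>0$ such that the following holds for all sufficiently large $J$. Among the $(J,0)$-feasible sequences in Example 1 with drift at most $c/J$, there is one on which the frozen policy has infinite cost. Moreover, every online policy has cost at least $e^{c'J}$ on one of these sequences.*

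*Proof.* See Appendix.

**Remark 1.** Part 1 justifies frozen re-optimization in terms of the true cost. It loses only a factor $1+O(\delta J)$ as $\delta J\to0$, even if $\lambda_t>1$ in some slots. Part 2 shows that the constant $e$ cannot be improved uniformly in $m$, by this policy or any other. Algorithm 1 remains stable on the sequence that destabilizes the frozen policy.

### D. History-dependent clairvoyant

Under fading, a clairvoyant could also react to past channel states. For a fixed number of loops and multipliers bounded away from zero, the upper bound survives up to logarithmic factors in the exponent.

**Theorem 4.** *In the pilot setting, suppose all multipliers lie in $[e^{-G},e^G]$. Suppose cost at most $J$ is achieved by some randomized policy that knows all the distributions and uses all present and past channel states. Then, for a value of $\eta$ depending only on $(G,m,J)$, the online rule*
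$$\alpha_t\in\operatorname*{argmin}_{\alpha\in\mathcal A_t}\sum_i(P^i_t)^\eta\log\alpha^i \tag{9}$$
*has cost at most $\exp\big(C\,mJ\log^2(mJ)\big)$, where $C$ depends only on $G$.*

*Proof.* See Appendix.

For fixed $m$, the sequences constructed for Theorem 3 have gains bounded independently of $J$. So for fixed, sufficiently large $m$ and $G$, the optimal guarantee against this stronger clairvoyant is $\exp(J^{1+o(1)})$.

## V. Details of Implementation

Algorithm 1 stores $m$ numbers. It needs only an upper bound on $J$, and $\varepsilon=0$ is always a valid choice. For the exponential link with a power budget, its step is a convex problem with an objective that separates over the loops.

A margin can be bought with power. In Example 1, suppose the clairvoyant achieves $J\ge2$ with budget $1/(1+\gamma)$, where $0<\gamma\le\min\{1,1/b\}$. Scaling its powers by $1+\gamma$ turns each multiplier $\alpha$ into $a^{-\gamma}\alpha^{1+\gamma}$. Since $u^{1+\gamma}+1\le(u+1)^{1+\gamma}$, the sequence is $(J^{1+\gamma},\gamma b)$-feasible. Theorem 1 then gives cost $J^{O(\gamma^{-1}\log m)}$.

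The expected power budget of [1] can also be handled from pilots alone, with a small excess in long-run power.

**Corollary 1.** *Let a sequence be $(J,0)$-feasible in the distribution setting, with $J\ge2$, and put $\bar p:=p_{\max}+3mp_0/\sqrt J$. Run Algorithm 1 in the pilot setting with $\mathcal P=[0,p_0]^m$, with $a$ replaced by $\max\{a,e\}$, and with one virtual loop of multiplier*
$$\alpha^0(p):=\exp\Big(\frac{\sum_ip^i-\bar p}{mp_0\sqrt J}\Big).$$
*The cost is at most $C:=(500(m+1))^{1/\eta}$. The expected energy in any $T$ consecutive slots is at most $T\bar p+mp_0\sqrt J\log C$.*

*Proof.* Under the clairvoyant's rule, $\log\alpha^0$ has mean at most $-3/J$ and lies in an interval of length $1/\sqrt J$. Hoeffding's lemma gives $\mathbb E\alpha^0\le e^{-2/J}\le1-1/J$, so the virtual loop satisfies $Q^0_t\le J$. The proof of Theorem 1 uses only the menus, and hence applies to all $m+1$ loops. The sum of $\log\alpha^0_t$ over a window is at most $\log P^0$ at the end of the window. That quantity has mean at most $\log C$ by Jensen's inequality. ∎

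## VI. Conclusion

We compared online allocation with a clairvoyant that knows all future channel distributions, for scalar plants and policies that observe only the channel. A greedy policy tuned to the clairvoyant's cost always preserves stability. In the worst case the cost grows from $J$ to $m^{\Theta(J)}$, and a fixed margin makes the loss polynomial in $J$. Frozen re-optimization is within a factor $1/(1-\delta J/e)$ of the clairvoyant below the drift rate $e/J$, and can be unstable above it. Our lower bounds use channels without fading. The corresponding exponent under Rayleigh fading, and the effect of acknowledgments, remain open.

## Appendix: Proof of Lemma 1

For part 1, put $z=\eta(2+\log P)\ge2\eta$. Since $PF'/F=\rho(z)$,
$$\frac{P^2F''}{F}=\eta\rho'(z)+\rho(z)^2-\rho(z)=\frac{2\eta z-z^2}{(1+z^2)^2}\le0.$$

For part 2, let $Y=\log(e^u+e^2)$. If $u\ge0$, then $Y\le u+3$ and $Y-u\le e^{2-u}$. Also $\phi'(Y)\le\eta^3Y^2e^{\eta Y}$. By convexity,
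$$\phi(Y)-\phi(u)\le\eta^3(u+3)^2e^{\eta(u+3)+2-u}.$$
The right side decreases in $u\ge0$ and is below $70\eta^3$ at $u=0$. If $u<0$, then $\phi(u)=\phi(0)$ and $Y$ is smaller than at $u=0$, so the bound persists.

For part 3, note that $\sqrt\rho$ is 1-Lipschitz, so $\psi'(z+d)\le(r+d)^2e^d\psi(z)$. Subtract $\psi'(z)=r^2\psi(z)$ and use $r^2\le r$, $e^d-1\le2d$ and $e^d\le3$. ∎

## Appendix: Proof of Lemma 2

In both settings the clairvoyant's rule gives a vector $\alpha^*\in\mathcal A_t$ that has mean $\bar\alpha_t$ and is independent of the past. For a single plant we drop the indices $i,t$ and write $Q_+,\beta_+$ for values at time $t+1$. Let $\sigma:=\varepsilon+1/Q_+$, so that $\varepsilon_0\le\sigma\le B$. From (4),
$$\bar\alpha=e^{-\varepsilon}\,\frac{Q_+-1}{Q}\le e^{\beta-\beta_+-\sigma},\qquad 0\le\beta\le\beta_++B. \tag{10}$$

*Comparison with the clairvoyant.* The greedy choice makes $\sum_i\phi(y^i_{t+1})$ no larger than $\alpha^*$ would. The correction $\phi(y)-\phi(y-\beta_+)$ is nondecreasing in $y$ by convexity, and $y_{t+1}\le y+B$. Hence
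$$\Phi_{t+1}\le\sum_i\Big[F(\alpha^*P+1)^\eta+\phi(y+B)-\phi(y+B-\beta_+)\Big].$$
By Jensen's inequality, parts 1 and 2 of Lemma 1, and (10), the conditional $L^{1/\eta}$ norm of $F(\alpha^*P+1)^\eta$ is at most
$$F(\bar\alpha P+1)^\eta\le\phi(y+\beta-\beta_+-\sigma)+70\eta^3.$$
By Minkowski's inequality, the conditional norm of $\Phi_{t+1}$ is therefore at most $\Phi_t+\sum_i(\Delta^i+70\eta^3)$, where
$$\Delta:=\phi(y+\beta-\beta_+-\sigma)+\phi(y-\beta)+\phi(y+B)-\phi(y+B-\beta_+)-2\phi(y).$$

*Bound on $\Delta$.* With the other variables fixed, $\Delta$ is convex in $\beta$. It suffices to bound it at the two endpoints allowed by (10). Put $u:=y-\beta_+-B$. At $\beta=0$,
$$\begin{aligned}\Delta&=[\phi(y+B)-\phi(y)]-[\phi(y+B-\beta_+)-\phi(y-\beta_+-\sigma)]\\&\le B\phi'(y+B)-(B+\sigma)\phi'(u).\end{aligned}$$
At $\beta=\beta_++B$,
$$\begin{aligned}\Delta&=[\phi(y+B-\sigma)-\phi(y)]+[\phi(y+B)-\phi(y)]-[\phi(u+2B)-\phi(u)]\\&\le(2B-\sigma)\phi'(y+B)-2B\phi'(u).\end{aligned}$$
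In both cases,
$$\Delta\le2B\big[\phi'(y+B)-\phi'(u)\big]-\sigma\phi'(u). \tag{11}$$

*Use of the parameter choice.* Put $z=\eta u$, $r=\sqrt{\rho(z)}$ and $d=\eta(\beta_++2B)$, so that $\eta(y+B)=z+d$. Let $Z=\log(2+\varepsilon J)$ and $s=\max\{\beta_+-Z,0\}$. Since $\sigma=\varepsilon+e^{\beta_+}/J$, we have $\sigma\ge\varepsilon_0e^s$. Also $\beta_++2B\le(Z+2B)e^{s/2}$. Thus (7) gives
$$d\le\frac{\sqrt{\varepsilon_0\sigma}}{33B}\le1.$$
Apply part 3 of Lemma 1 to (11). Using $16Bdr\le\sigma r^2/2+128B^2d^2/\sigma$ and $\sigma\le B$, we obtain
$$\Delta\le\eta\psi(z)\Big[\frac{134B^2d^2}{\sigma}-\frac{\sigma r^2}2\Big]\le\eta\varepsilon_0\psi(z)\Big[\frac18-\frac{\rho(z)}2\Big].$$
If $z\ge1$ then $\rho(z)\ge1/2$, and otherwise $\psi(z)\le e$. In either case $\Delta\le\eta\varepsilon_0(1-\psi(z)/8)$.

This plant's term in $\Phi_t$ is at most $2\phi(y)\le2\psi(z+d)\le6\psi(z)$. Summing over plants gives $\sum_i\Delta^i\le\eta\varepsilon_0(m-\Phi_t/48)$. Since $70\eta^2\le\varepsilon_0$, the lemma follows. ∎

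## Appendix: Proof of Lemma 3

By (b), $g_n\le b\tau$. Hence $\kappa_n<b$ and the channel is well defined.

*Feasibility.* Shift all $z_n$ by a common constant so that their coordinates lie in $[-Z,0]$. Let $z(t)$ interpolate $z(n\tau)=z_n$ linearly and remain constant after time $N\tau$. Put $R_t:=Je^{z(t)}$, whose coordinates lie in $[Je^{-Z},J]$. The clairvoyant chooses $\bar\alpha_t:=e^{-\sigma}R_{t+1}/R_t$. This vector lies in the menu of Example 1 by (b). We have $Q_0\le R_0$, and $Q_t\le R_t$ implies
$$Q_{t+1}\le(1-e^Z/J)R_{t+1}+\mathbf 1\le R_{t+1}.$$
So $Q_t\le J\mathbf 1$ for all $t$.

*Online cost.* For a fixed channel realization, let $\ell_n$ be the mean of $\log P_{n\tau}$ over the policy's randomization. We have $\log P_{t+1}\ge\log P_t+\log\alpha_t$. Together with (3) and the budget, this gives
$$\langle\theta_n,\ell_{n+1}-\ell_n\rangle\ge\tau\kappa_n.$$
Because the policy is online, $\ell_{n+1}$ is a function of $\omega_0,\dots,\omega_{n-1}$. By (a), $\mathbb E\langle\theta_{n+1},\ell_{n+1}\rangle=\mathbb E\langle\theta_n,\ell_{n+1}\rangle$. Summing from $\ell_0=0$ shows that $\mathbb E\langle\theta_N,\ell_N\rangle$ is at least the right side of (8). On some realization, some coordinate $\ell^i_N$ is at least as large. Jensen's inequality gives $\log(\text{cost})\ge\ell_N^i$ on that realization. ∎

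## Appendix: Proof of Theorem 2

Take $c:=1/(448^2(2+1/b))$. We apply Lemma 3 with
$$Z=\log(2+\varepsilon J),\qquad\tau=\Big\lceil \frac Zb\Big\rceil,\qquad\nu:=\frac{112\tau\sigma}{Z},\qquad N=\Big\lfloor\frac{\log m}{2\nu^2}\Big\rfloor.$$
Since $e^Z/J=\varepsilon+2/J\le1/2$, we have $Z<\log J$ and $\sigma\le4\varepsilon_0$. Also $\tau\le(2+1/b)Z$. Therefore
$$\nu\le448(2+1/b)\varepsilon_0\le1/3,$$
which implies $N\ge2$ and $N\ge(\log m)/(4\nu^2)$.

Let $\omega_n=S_n$ be independent uniformly random subsets of the plants. Start from uniform $\theta_0$, with $z_0=0$ and $g_0=0$. Writing $\theta_n(S)=\sum_{i\in S}\theta^i_n$, define
$$v_n:=\mathbf 1_{S_n}-\theta_n(S_n)\mathbf 1,\qquad\theta_{n+1}:=\theta_n(\mathbf 1-\nu v_n),\qquad z_{n+1}:=\tfrac Z2v_n.$$
The vector $v_n$ has coordinates in $[-1,1]$, has conditional mean zero, and satisfies $\langle\theta_n,v_n\rangle=0$. Thus (a) and (b) hold with
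$$g_{n+1}:=-\langle\theta_{n+1},z_{n+1}\rangle=\tfrac{Z\nu}2\,\theta_n(S_n)\big(1-\theta_n(S_n)\big).$$

Each ordered pair $i\ne j$ has $i\in S_n$ and $j\notin S_n$ with probability $1/4$. Hence $\mathbb Eg_{n+1}=\frac{Z\nu}{8}(1-\mathbb E\|\theta_n\|_2^2)$. For $n\le N$,
$$\mathbb E\|\theta_n\|_2^2\le(1+\nu^2)^n/m\le m^{-1/2}\le2^{-1/2},$$
so $\mathbb Eg_{n+1}\ge Z\nu/28=4\tau\sigma$. The right side of (8) is therefore at least
$$(3N-4)\tau\sigma\ge N\tau\sigma=\frac{NZ\nu}{112}\ge\frac{Z\log m}{448\nu}\ge c\Lambda\log m.\qquad∎$$

## Appendix: Proof of Theorem 3

*Part 1.* Let $\bar P_0=1$ and $\bar P_{t+1}=\lambda_t\bar P_t+1$. The frozen policy satisfies $P^i_t\le\bar P_t$. From the clairvoyant's trajectory define
$$\Gamma_t:=\prod_i(Q^i_t)^{\theta^i_t},\qquad\tilde\Gamma_t:=\prod_i(Q^i_{t+1})^{\theta^i_t}.$$
Both lie in $[1,J]$. Weighted geometric means are superadditive, so (4) and (6) give $\tilde\Gamma_t\ge\lambda_t\Gamma_t+1$.

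Since $\log(J/Q^i_{t+1})\ge0$, the drift condition gives $\log(J/\Gamma_{t+1})\le(1+\delta)\log(J/\tilde\Gamma_t)$. Using $e^{-u}\ge1-u$ and $x\log(J/x)\le J/e$,
$$\Gamma_{t+1}\ge\tilde\Gamma_t\Big(\frac{\tilde\Gamma_t}{J}\Big)^\delta\ge\tilde\Gamma_t-\frac{\delta J}{e}\ge\lambda_t\Gamma_t+1-\frac{\delta J}{e}.$$
By induction, $(1-\delta J/e)\bar P_t\le\Gamma_t\le J$.

*Part 2.* Put $s=\lceil2/b\rceil$ and $\zeta=3s/(2m)$. Take $m$ so large that $\zeta\le\min\{b,1\}/2$ and
$$c(1-\zeta)^2>e^{1+\zeta}. \tag{12}$$
Let $\delta=c/J$, with $J$ large enough that $\delta\le1/(2m^2)$. We use Lemma 3 with $\varepsilon=0$, $\tau=1$ and $Z=1+\zeta$. Then $J\sigma\to e^{1+\zeta}$ as $J\to\infty$.

Start from uniform $\theta_0$. At step $n$ we either select a plant $I_n$ and set
$$\theta_{n+1}=(1+\delta)\theta_n-\delta\,\mathbf 1_{\{I_n\}},$$
or stop for good, in which case $I_k=0$ and $\theta_{k+1}=\theta_k$ for all $k\ge n$. The drift is at most $\delta$. Both selection rules below select only while all prices lie in $[1/(2m),3/(2m)]$, so prices never fall below $1/(4m)$.

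The clairvoyant lets a plant's variance rise over the $s$ slots before its price drops. Define
$$r^i_{n+1}:=\max_{0\le j<s}\Big(1-\frac js\Big)\mathbb 1\{I_{n+j}=i\},\qquad z_{n+1}:=r_{n+1}-\langle\theta_n,r_{n+1}\rangle\mathbf 1,$$
and $z_0:=z_1$. At most $s$ coordinates of $r_{n+1}$ are nonzero, and none are if $I_n=0$. Thus $0\le\langle\theta_n,r_{n+1}\rangle\le\zeta$, and the coordinates of $z_n$ lie in $[-\zeta,1]$. Coordinates of $r_n$ increase by at most $1/s$ per step, so those of $z_n$ increase by at most $1/s+\zeta\le b$.

By construction $\langle\theta_n,z_{n+1}\rangle=0$. For $n\ge1$ with $I_{n-1}\ne0$, it follows that
$$\langle\theta_n,z_{n+1}-z_n\rangle=\delta\, z_n^{I_{n-1}}\ge\delta(1-\zeta).$$
In all other cases the left side is zero. So (b) holds with $g_0=0$ and $g_n=\delta(1-\zeta)\mathbb 1\{I_{n-1}\ne0\}$.

To destabilize the frozen policy, never stop and always select a plant of largest price. The selected price is at least $1/m$ and all others increase. All prices therefore stay at least $1/m-\delta$, and hence at most $1/m+m\delta\le3/(2m)$. The feasibility argument of Lemma 3 uses only (b), so this sequence is feasible with $N=\infty$. After the first slot its load is $\kappa=\delta(1-\zeta)-\sigma$, which is positive for large $J$ by (12). The frozen policy then applies the multiplier $e^\kappa>1$ to every plant forever, and its cost is infinite.

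For a general online policy, stop when $\|\theta_n-\theta_0\|_2\ge1/(2m)$. Until then, draw $I_n$ from the distribution $\theta_n$. With $\omega_n=I_n$, the prices form a martingale whose increments have mean squared norm at most $\delta^2$. Chebyshev's inequality gives $\Pr(I_n=0)\le4m^2n\delta^2$. This is at most $\zeta$ for $n\le N:=\lfloor\zeta/(4m^2\delta^2)\rfloor$. The right side of (8) is then at least
$$(N-1)\delta(1-\zeta)^2-N\sigma=\frac NJ\Big(c(1-\zeta)^2-e^{1+\zeta}-o(1)\Big).$$
Since $N$ is of order $J^2$, (12) makes this at least $c'J$. ∎

## Appendix: Proof of Theorem 4

Put $n=\lceil emJ\rceil$, $\gamma=1/(2n)$, $K=e^2(mJ)^2(2n+1)$, $L=3G+1$, and
$$\eta:=\frac{\gamma}{4L\,(2\log(2K)+4G+L)}.$$
Fix a horizon $T$.

*A policy with geometric decay.* Write $M_{s,t}:=\max_i\prod_{k=s}^{t-1}\alpha^i_k$. Expanding (2) under the given clairvoyant policy shows that $\sum_{s\le t}\mathbb EM_{s,t}\le mJ$. Hence each $t\ge n$ has some $s\in[t-n,t-1]$ with $\mathbb EM_{s,t}\le1/e$.

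Fix $r\le T$. Working backward from $T$, partition $[r,T)$ into such intervals and one initial interval of length less than $n$. On each interval, run a fresh copy of the clairvoyant policy from a privately simulated history. Channel states are independent across slots, so the intervals are independent and each retains its original law.

The span $[r,t)$ contains at least $(t-r)/n-2$ complete intervals of the first kind. Each of the at most two remaining pieces contributes an expected factor of at most $mJ$. The new policy therefore has $\mathbb EM_{r,t}\le(mJ)^2e^{2-(t-r)/n}$, and so
$$\sum_{t=r}^Te^{\gamma(t-r)}\,\mathbb EM_{r,t}\le K. \tag{13}$$

*A smoothed value function.* For positive vectors $Q$, define $V_T(Q)=\max_iQ^i$ and
$$V_t(Q)=\max_iQ^i+e^\gamma\,\mathbb E\min_{\alpha\in\mathcal A_t}V_{t+1}(\alpha Q).$$
These functions are homogeneous of degree one. Dynamic programming and (13) give $\max_iQ^i\le V_t(Q)\le K\max_iQ^i$. With $\|P\|_\eta:=(\sum_i(P^i)^\eta)^{1/\eta}$, let
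$$\Psi_t(P):=\inf_{Q>0}V_t(Q)\,\|P/Q\|_\eta.$$
Then $\|P\|_\eta\le\Psi_t(P)\le K\|P\|_\eta$. Using $\alpha Q$ as a candidate in the infimum at time $t+1$ gives
$$\mathbb E\min_{\alpha\in\mathcal A_t}\Psi_{t+1}(\alpha P)\le e^{-\gamma}\Psi_t(P). \tag{14}$$

*Rule (9) nearly attains this minimum.* Let $P=P_t$, and let $\alpha^*$ be a minimizer in (14). Write $P_{t+1}=e^v\alpha^*P$, where
$$v=\log\alpha_t-\log\alpha^*+\log\Big(\mathbf 1+\frac{\mathbf 1}{\alpha_tP}\Big),\qquad\|v\|_\infty\le L.$$
Let $w(P)$ be the probability vector proportional to $P^\eta$. By (9) and $P\ge\mathbf 1$,
$$\langle w(P),v\rangle\le e^G\sum_i\frac{w^i(P)}{P^i}\le \frac{me^G}{\|P\|_\eta^\eta}.$$

Take any $Q$ that attains $\Psi_{t+1}(\alpha^*P)$ within a factor of two, scaled so that $\max_iQ^i=1$. Then $\|\alpha^*P/Q\|_\eta\le2K\|\alpha^*P\|_\eta$, and hence
$$w(\alpha^*P/Q)\ge(2K)^{-\eta}\,w(\alpha^*P)\ge(2Ke^{2G})^{-\eta}\,w(P).$$
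The vectors $w(\alpha^*P/Q)$ and $w(P)$ therefore differ by at most $2\eta(\log(2K)+2G)$ in $\ell_1$. By Hoeffding's lemma and the choice of $\eta$,
$$\log\frac{\|P_{t+1}/Q\|_\eta}{\|\alpha^*P/Q\|_\eta}\le\langle w(\alpha^*P/Q),v\rangle+\frac{\eta L^2}2\le\frac{me^G}{\|P\|_\eta^\eta}+\frac\gamma4.$$

Put $R:=(4me^G/\gamma)^{1/\eta}$. If $\|P\|_\eta\ge R$, letting $Q$ approach the infimum gives $\Psi_{t+1}(P_{t+1})\le e^{\gamma/2}\Psi_{t+1}(\alpha^*P)$. Otherwise $\Psi_{t+1}(P_{t+1})\le K(e^G+1)R$. With (14),
$$\mathbb E\Psi_{t+1}(P_{t+1})\le e^{-\gamma/2}\,\mathbb E\Psi_t(P_t)+K(e^G+1)R.$$
Iterating yields
$$\mathbb E\max_iP^i_T\le Km^{1/\eta}+(1+2/\gamma)K(e^G+1)R.$$
Neither this bound nor the rule depends on $T$. For fixed $G$ we have $1/\eta=O(mJ\log(mJ))$, which gives the claim. ∎
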